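# Fundamental Limits of Joint Block Sparse Recovery and Cell Search under Worst-Case Multipath

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cell search identifies $K$ active base stations out of $C$ through unknown channels with $L$ taps. It is a block sparse recovery problem whose blocks are convolution matrices. Unstructured blocks allow stable recovery from order $KL+K\log(C/K)$ samples. We find the law that replaces this one for convolution blocks, optimized over all synchronization signals and all detectors. Channels are arbitrary, noise is bounded, timing and frequency are known, and each of $M$ frames may use different signals. Let $\tau$ be the permitted noise amplification. When $\tau$ and $C/K$ exceed an absolute constant, the least frame length is, within an absolute constant factor,

$$KL+\frac{K\log(C/K)}{2ML\,\log\cosh\big((\log\tau)/L\big)} .$$

The formula is asymptotically exact when $\tau$ and $C/K$ grow, the second term dominates, and a small fraction of the active sets may be lost. With one frame of $5KL$ samples and $L\ge\sqrt{\log(C/K)}$, the best noise amplification is $\exp\Theta(\sqrt{\log(C/K)})$. For $K\le\tau$, a polynomial time detector attains the optimal order on most active sets. We also show that, for $K\ge2$ and well conditioned blocks, the standard convex and greedy algorithms need order $KL\log(C/K)$ samples per frame to recover all noiseless inputs, however many frames they combine.

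**Keywords**—block sparse recovery, generalized multiple measurement vectors, cell search, multipath channels, sample complexity, Dolph–Chebyshev filter

## I. INTRODUCTION

Compressive sensing recovers a $K$-sparse vector of length $C$ stably from order $K\log(C/K)$ linear measurements [2], [3]. The logarithm pays for locating the support. If the non-zero entries form $K$ blocks of length $L$, it is paid only once per block. For Gaussian matrices, order $KL+K\log(C/K)$ measurements suffice [4]–[6], and this order is necessary for mixed norm minimization [7]. The saving over $KL\log(C/K)$ is the main quantitative reason for using block sparse models.

A second resource is the availability of several measurement vectors with a common support. In the generalized multiple measurement vector (GMMV) model, each vector has its own sensing matrix. This model has been analyzed for random signals [8] and for unstructured random matrices [9], [10].

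The work [1] combines the two ideas and applies them to cell search in heterogeneous cellular networks. A block holds the multipath channel of one base station, and a measurement vector is one received frame. It gives coherence conditions for three greedy algorithms and a convex program, and argues that changing the sensing matrix protects against correlated channels.

These conditions leave the design question open: how long must the synchronization signals be? The columns of a block are delayed copies of one signal, so the Gaussian theory does not apply. Results on random convolutions treat the taps individually and give sufficient lengths of $KL$ times logarithmic factors [11], [12]. To our knowledge, it was not known whether better signals could recover the block sparse saving.

In this paper, we show that they cannot at any fixed noise amplification, and we determine the tradeoff. Theorem 1 states that, at large amplification $\tau$, one sample is worth

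$$\Phi_L(\tau)=2L\log\cosh\Big(\frac{\log\tau}{L}\Big)\tag{1}$$

nats of information about the active set. This is about $2\log\tau$ for short channels, and only about $(\log\tau)^2/L$ for long ones. Theorem 2 gives a polynomial time detector for most active sets. Theorem 3 and its corollary show that the algorithms of [1], with well conditioned blocks, pay the full logarithm if they are to recover every input.

Viewing support recovery as multiple access is the approach of [13], [14], and minimizing information over a class of filters goes back to [15]. Those formulations do not account for the $KL$ unknown taps, which here may far outnumber the $K\log(C/K)$ nats to be learned. We handle them with an extremal inequality for polynomials and a small singular value estimate for random block Toeplitz matrices. Other borrowed ideas are credited where they are used.

*Notation:* $\|\cdot\|$ is the $\ell_2$ norm, $\|x\|_{2,1}=\sum_q\|x_q\|$ is the sum of the block norms, and $x_T$, $A_T$ are restrictions to the blocks in $T$. Logarithms are natural, and $\log_+=\max(\log,0)$. A filter $x$ has frequency response $X(\theta)=\sum_kx(k)e^{-2\pi\mathrm ik\theta}$. Integrals in $\theta$ are over one period, and $|\theta|$ is the distance to the nearest integer.

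## II. SYSTEM MODEL AND PROBLEM STATEMENT

In frame $m$, cell $q\in\{1,\dots,C\}$ is assigned a signal $s_q^{(m)}\in\mathbb C^N$ of norm at most one, where $N\ge L$. The columns of the $N\times L$ block $A_q^{(m)}$ are the cyclic shifts of this signal by $0,\dots,L-1$ samples. For an active set $S$ of $K$ cells, the receiver observes

$$y^{(m)}=\sum_{q\in S}A_q^{(m)}x_q^{(m)}+w^{(m)},\qquad\|w^{(m)}\|\le\lambda,\qquad m=1,\dots,M.\tag{2}$$

This is the cell search model of [1] with known timing and no frequency offset. Linear convolution is included by appending $L-1$ zeros to each signal. The channels $x_q^{(m)}\in\mathbb C^L$ are arbitrary, with no restriction on their powers or their dependence across frames. The receiver knows $K$, $\lambda>0$ and the signals.

Cells buried in the noise cannot be found, so we measure a detector by the strength of what it misses.

**Definition 1.** A detector maps the observations to a set $\hat S$ of $K$ cells. It has *sensitivity $\tau$ on $S$* if, for all channels supported in $S$ and all admissible noise,

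$$\min_m\big\|x^{(m)}_{S\setminus\hat S}\big\|\le\tau\lambda .\tag{3}$$

Such a detector recovers $S$ perfectly whenever $b_{\min}=\min_m\min_{q\in S}\|x_q^{(m)}\|$ exceeds $\tau\lambda$. This is the kind of guarantee studied in [1].

For $M=1$, an estimator with $\|\hat x-x\|\le\tau\lambda$ gives sensitivity $2\tau$ by keeping its $K$ largest blocks. Our lower bounds therefore also apply to stable recovery in the usual sense.

Our objective is to find the least $N$ for which some signals and some detector have sensitivity $\tau$. Throughout, we write $\mathcal E=K\log(C/K)$. Section III gives the main results and Section IV applies them to cell search.

## III. LIMITS OF RECOVERY

### A. The Least Informative Channel

Define

$$\varphi_n(u)=2n\log\cosh(u/n),\qquad\varphi_0(u)=2u,$$

so that $\Phi_L(\tau)=\varphi_L(\log\tau)$. We use two elementary facts. First,

$$\varphi_n(u)=\frac{u^2}{n}F\Big(\frac un\Big),\tag{4}$$

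where $F(z)=2z^{-2}\log\cosh z$ decreases from $F(0)=1$. Second,

$$0.8\min(u,u^2/n)\le\varphi_n(u)\le\min(2u,u^2/n).\tag{5}$$

A narrowband channel hides most of the spectrum of a synchronization signal below the noise. The next lemma shows how much a channel of finite length can hide.

**Lemma 1.** Let $n\ge1$ and $u\ge0$.

(i) If a filter with at most $n+1$ taps has $\max|X|\ge e^u$, then $2\int\log_+|X|\,d\theta\ge\varphi_n(u)$.

(ii) Let $T(\theta)=T_n(\cosh(u/n)\cos\pi\theta)$, where $T_n$ is the Chebyshev polynomial. Then $T(0)=\cosh u$ and $2\int\log_+|T|\,d\theta\le\varphi_n(u)$.

*Proof:* See Appendix A.

Up to a phase factor, $T$ is the response of the Dolph–Chebyshev filter with $n+1$ taps [16].

### B. The Optimal Frame Length

**Theorem 1.** For each $\varepsilon\in(0,1)$ there is a constant $R_\varepsilon$ such that the following hold for all $K,L,M\ge1$, $\tau\ge R_\varepsilon$ and $C\ge R_\varepsilon K$.

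(a) If some signals and detector have sensitivity $\tau$ on at least half of the active sets, then

$$N\ge(1-\varepsilon)\max\Big\{KL,\ \frac{\mathcal E}{M\Phi_L(\tau)}\Big\}.$$

(b) Sensitivity $\tau$ can be achieved on all but a fraction $\varepsilon$ of the active sets if

$$N\ge(1+\varepsilon)\Big((2K+2)L+\frac{\mathcal E}{M\Phi_L(\tau)}\Big).$$

(c) If the condition in (b) holds with $2\mathcal E$ in place of $\mathcal E$, sensitivity $\tau$ can be achieved on every active set.

When $M=1$, the detectors in (b) and (c) also return an estimate with $\|\hat x-x\|\le\tau\lambda$ on those sets.

*Proof:* See Appendices B and C.

### C. Remarks on Theorem 1

The bounds in (a) and (c) differ by at most a factor $6(1+\varepsilon)/(1-\varepsilon)$. Now suppose that

$$\tau\to\infty,\qquad C/K\to\infty,\qquad\frac{\log(C/K)}{M\log\tau\,\min(L,\log\tau)}\to\infty .\tag{6}$$

Then (a) and (b) meet, and the threshold for most active sets is

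$$N=(1+o(1))\,\frac{K\log(C/K)}{M\Phi_L(\tau)} .\tag{7}$$

If also $\log\tau=o(L)$, this equals $(1+o(1))KL\log(C/K)/(M\log^2\tau)$.

For fixed large $\tau$ and $M=1$, the optimal order is $KL\log(C/K)$. This is the cost of a general $KL$-sparse vector of length $CL$, so the block structure gives no saving in order.

The signals in our constructions are pulse trains. Fix a spacing $P$, let $\ell=\lceil L/P\rceil$, and let $g$ be a sequence of length $J\le N/P$. Set $s(Pj)=g(j)$, and $s=0$ elsewhere. Split a channel into phases $x_r(k)=x(Pk+r)$, for $0\le r<P$ and $0\le k<\ell$, padding with zeros. The noiseless output satisfies

$$y(Pj+r)=\sum_{k=0}^{\ell-1}g(j-k)x_r(k),\qquad\ell-1\le j<J.\tag{8}$$

Thus we obtain $P$ copies of a system with $\ell$ taps. The obvious choice $P=L$ removes the multipath completely. Corollary 3 shows that this choice is far from optimal.

### D. A Polynomial Time Detector

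The detector of Theorem 1 searches over all active sets. We now replace it by a test applied to each cell separately. The construction combines hashing with annihilating filters, as in sparse Fourier algorithms [17], and uses Capon's statistic [18]. Sparse OFDM signals were used for neighbor discovery in [19].

Set

$$h=\Big\lfloor\frac{\log\tau}{20}\Big\rfloor,\quad P=\Big\lceil\frac Lh\Big\rceil,\quad\ell=\Big\lceil\frac LP\Big\rceil,\quad B=\Big\lceil\frac Kh\Big\rceil,\quad b=\min(K,8h),$$

$$\rho=\Big\lceil\frac{16\log C}{M\ell h}\Big\rceil,\quad\gamma=\big(4\ell\rho(2b+1)\big)^{-1/2},\quad\Gamma=e^{8h},\quad\eta=4\lambda\sqrt{2b+1}.$$

In each frame, the sequence $g$ consists of $\rho$ rounds. A round has $B$ slots, and a slot has $2b+1$ OFDM symbols. Each symbol uses a unitary DFT with $2\ell$ tones and a cyclic prefix of length $\ell-1$.

A *test* is a triple (frame, round, tone). For every test, each cell $q$ is independently assigned a uniform slot and a uniform point $\alpha_q$ on the unit circle. On that tone, it sends $\gamma\alpha_q^n$ in symbol $n=0,\dots,2b$ of its slot, and zero in the other slots. Its energy per frame, including prefixes, is at most one.

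**Step 1.** For each phase in (8), remove the prefixes, take DFTs and divide by $\gamma$. For each test and slot, collect the phases into vectors $Y(0),\dots,Y(2b)\in\mathbb C^P$.

**Step 2.** For each test and cell $q$, use the data of its slot to compute

$$V_q=\min\big\{\|a\star Y\|^2+\eta^2\|a\|^2:\ a(\alpha_q)=1\big\}.$$

Here $a(z)=\sum_{k=0}^ba_kz^k$ and $(a\star Y)(n)=\sum_ka_kY(n+k)$ for $0\le n\le b$.

**Step 3.** Cell $q$ passes the test if $V_q>2\Gamma^2\eta^2$. Output the cells that pass at least a quarter of the tests.

Step 2 is a least squares problem in $b+1$ variables. The number of arithmetic operations is linear in $C$ and polynomial in $M$ and $N$.

**Theorem 2.** There are absolute constants $c,R$ with the following property. Suppose $\tau\ge R$, $C\ge2$ and

$$N\ge c\Big(KL+\frac{K\log C}{M\Phi_L(\tau)}\Big).$$

Then some assignment of slots and points works for all but a fraction $1/C$ of the active sets, in the following sense. For all channels and admissible noise, the output contains no inactive cell, and it contains every active cell with $\min_m\|x_q^{(m)}\|>\tau\lambda$.

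*Proof:* See Appendix D.

If $K\le\tau$ and $\tau\ge R^2$, apply the theorem with $\sqrt\tau$ and pad the output to $K$ cells. The sensitivity is at most $\sqrt{K\tau}\le\tau$. By (4) and (5), $\Phi_L(\sqrt\tau)\ge\Phi_L(\tau)/4$ and $K\log K/\Phi_L(\tau)=O(KL)$. Hence the order in Theorem 1 is attained in polynomial time on most active sets.

### E. Convex and Greedy Algorithms

The next bound involves neither noise nor an energy constraint.

**Theorem 3.** Let $K\ge2$, $C\ge4K$ and $\kappa\ge1$, and let $A$ be the sensing matrix of one frame. Suppose that

$$\|x\|_{2,1}\le\kappa\|z\|_{2,1}\quad\text{whenever }Az=Ax\text{ and }x\text{ is }K\text{-block sparse}.\tag{9}$$

Then, for an absolute constant $c>0$,

$$N\ge\frac{c}{\sqrt\kappa\,\log(6\kappa)}\,KL\log(C/K).\tag{10}$$

*Proof:* See Appendix E.

The algorithms in [1] are subspace correlation pursuit (SCP), subspace matching pursuit (SMP), single step SMP (SSMP) and relaxed norm minimization (RNM). We take the greedy algorithms to make $K$ selections and then apply least squares.

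**Corollary 1.** Let $K\ge2$ and $C\ge4K$, and let the singular values of all blocks lie in $[\beta,\kappa\beta]$ for some $\beta>0$. Suppose that the GMMV version of SCP, SMP, SSMP or RNM returns the exact channels for every noiseless input with a common support of size $K$. Then (10) holds, for every $M$.

*Proof:* See Appendix E.

The order in (10) is attained for $\kappa=1$. Take $P=L$ in (8), and let the sequences $g$ be the columns of a restricted isometry matrix with $O(K\log(C/K))$ rows. The resulting $A$ is a block restricted isometry, so $\ell_{2,1}$ minimization succeeds [4].

## IV. CONSEQUENCES FOR CELL SEARCH

### A. Repeated Signals and Correlated Channels

**Corollary 2.** Theorem 1(a) remains true with $M$ replaced by the number $M'$ of distinct sensing matrices.

*Proof:* Appendix B proves the bound in this form.

This quantifies the difference between common and varying sensing matrices observed in [1]. In the regime (6), $M$ freshly designed frames divide the required length by $M$, however the channels are correlated. Repeated frames give no such reduction in the worst case. Additional receive antennas also repeat a matrix. The LTE structure in [1] alternates between two matrices, so it has $M'=2$.

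### B. Noise Amplification with Short Signals

**Corollary 3.** Let $M=1$ and $N=5KL$, and let $\Lambda=\log(C/K)$ exceed a suitable absolute constant.

(i) Sensitivity $\tau$ on half of the active sets requires $\tau\ge\exp(0.4\sqrt\Lambda)$.

(ii) If $L\ge\sqrt\Lambda$, sensitivity $\exp(5\sqrt\Lambda)$ is achievable on all active sets.

(iii) For signals supported on multiples of $L$, the requirement in (i) becomes $\tau\ge(C/K)^{0.09}$.

*Proof:* Use Theorem 1 with $\varepsilon=0.1$, replacing $\tau$ by $\max(\tau,R_\varepsilon)$ in the lower bounds. Part (a) and (5) give $5\ge0.9\Lambda/\log^2\tau$, which proves (i).

In (ii), (5) gives $L\Phi_L(\tau)\ge4\Lambda$. Part (c) then requires at most $1.1(4+0.5)KL$ samples.

In (iii), channels supported on their first tap give the model (2) with one tap and $5K$ samples. Part (a) gives $5\ge0.9\Lambda/(2\log\tau)$. ∎

Thus, for long channels, letting neighboring pulses overlap at the receiver lowers the noise amplification from a power of $C/K$ to a subpolynomial quantity.

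### C. Perfect Recovery of the Neighbor Set

**Corollary 4.** Assume (6) and $\log K=o(\log\tau)$. Then (7) is also the threshold for perfect recovery of most active sets under the promise $b_{\min}>\tau\lambda$.

*Proof:* Sufficiency follows from Theorem 1(b). Necessity is shown at the end of Appendix B.

### D. Scope of the Results

Unknown timing and frequency offsets only make detection harder, so the lower bounds continue to hold in their presence. Our constructions assume that both are known. The results concern worst-case channels, and typical fading channels may need fewer samples. The constants $R_\varepsilon$, $R$ and $c$ are not optimized, and the theorems are not numerical predictions for the 64-sample LTE signals.

## V. CONCLUSION

We determined the sample complexity of cell search with arbitrary multipath channels and bounded noise, for large $\tau$ and $C/K$. The order holds for all active sets, and the constant is exact for most active sets in the regime (6). Convolution blocks obey a different law from unstructured blocks, and the Dolph–Chebyshev filter is an asymptotically worst channel.

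Two questions remain open. One is the factor of two between most and all active sets. The other is whether a polynomial time detector can attain the exact constant.

## APPENDIX

### A. Proof of Lemma 1

For $z\in\mathbb C$ and a uniform angle $\psi$, let $G(z)=\mathbb E\log|2(z-\cos\psi)|$. Jensen's formula gives $G(z)=\log|z+\sqrt{z^2-1}|$, with the branch of modulus at least one. Thus $G\ge0$, $G=0$ on $[-1,1]$, and $G(\pm\mathrm i\sinh v)=v$ for $v\ge0$.

(i) By modulation, assume $|X(0)|\ge e^u$. In the variable $\xi=\tan\pi\theta$ we can write

$$X=X(0)\,\frac{\prod_{k=1}^n(1-a_k\xi)}{(1+\mathrm i\xi)^n},$$

where some $a_k$ may be zero. Fix $v>0$ and put $\xi=\sinh v/\cos\psi$. For each $a\in\mathbb C$,

$$\mathbb E\log|1-a\xi|=G(a\sinh v)-G(0)=G(a\sinh v).$$

Therefore

$$\mathbb E_\psi\log|X|\ge u-nv.\tag{11}$$

Now let $v$ be independent of $\psi$, with density $\operatorname{sech}^2v$ on $(0,\infty)$. Then $\tanh v$ is uniform on $(0,1)$, so the point

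$$(\operatorname{sech}v\cos\psi,\ \operatorname{sech}v\sin\psi,\ \tanh v)$$

is uniform on the upper unit hemisphere. The ratio of its third coordinate to its first is $\xi$. By rotational symmetry, this ratio has the law of $\tan\pi\theta$ with $\theta$ uniform. Hence (11) gives

$$\int\log_+|X|\,d\theta\ge\int_0^{u/n}(u-nv)\operatorname{sech}^2v\,dv=n\log\cosh(u/n).$$

(ii) The value at zero follows from $T_n(\cosh v)=\cosh nv$. For real $z$ we have $\log_+|T_n(z)|\le nG(z)$. With $a=\cosh(u/n)$, exchanging the two averages gives

$$\int G(a\cos\pi\theta)\,d\theta=\log a+\mathbb E\,G(a^{-1}\cos\psi)=\log a.$$

This proves (ii). ∎

### B. Lower Bound on the Frame Length

Let $\mathcal F$ be a family containing at least half of the $K$-sets, and let $M'$ be the number of distinct sensing matrices. Given a unit vector $p\in\mathbb C^L$ and $\sigma>0$, let $x^S$ have the block $\sigma\lambda p/\sqrt K$ in every cell of $S$ and in every frame.

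Call $S,S'$ *confusable* if $\|A^{(m)}(x^S-x^{S'})\|\le2\lambda$ for all $m$. The midpoint of their outputs is then an admissible observation for both.

**Lemma 2.** There is a choice of $p$ for which two independent uniform members of $\mathcal F$ are confusable with probability at least

$$\exp\big(-(1+o(1))M'N\Phi_L(\sigma)\big).$$

Here $o(1)\to0$ as $\sigma\to\infty$, uniformly in all other quantities.

*Proof:* We choose a narrowband channel and quantize its outputs with small entropy.

*The channel.* Put

$$t=\log\sigma,\quad r=\lceil L/t\rceil,\quad n=L+2-3r,\quad u=\log\big(4\sigma\sqrt{L/r}\big).$$

For large $t$, we have $n\ge0$ and $t\le u\le t+O(\log t)$. Take $T$ from Lemma 1(ii), or $T\equiv\cosh u$ if $n=0$.

A moving average of length $r$ has response $1$ at zero. The magnitude of its response is at most

$$d(\theta)=\min\{1,(2r|\theta|)^{-1}\},\qquad\text{and}\qquad\int d^2\,d\theta\le2/r.$$

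Convolve the Dolph–Chebyshev filter with three such averages. The result has $L$ taps, and its norm is at least $(\cosh u)/\sqrt L$ by Cauchy–Schwarz. After normalization to unit norm, its response $Q$ satisfies

$$|Q|^2\le4Le^{-2u}|T|^2d^6=\frac{r}{4\sigma^2}|T|^2d^6.\tag{12}$$

Let $p$ be this filter modulated to a center frequency $\omega$, to be chosen below.

*The quantizer.* Fix a frame, and let $\hat s_q$ be the unitary DFT of $s_q$. Put

$$v_f=\frac1C\sum_q|\hat s_q(f)|^2,\qquad\theta_f=\frac fN-\omega,$$

so that $\sum_fv_f\le1$. For a uniform $K$-set, $\sum_{q\in S}\hat s_q(f)$ has variance at most $Kv_f$. For $S$ uniform in $\mathcal F$, its second moment about the same center is at most $2Kv_f$.

Let $Z_f$ be the DFT coefficient of the noiseless output, centered in this way. Define the step

$$\Delta_f=\lambda\,d(\theta_f)\sqrt{r/(2N)}.$$

By (12),

$$\mathbb E|Z_f|^2/\Delta_f^2\le Nv_f\,|T(\theta_f)|^2d(\theta_f)^4.\tag{13}$$

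Round the real and imaginary parts of $Z_f/\Delta_f$ to the nearest integer. Since $d$ is unimodal and $r\le N$,

$$\sum_fd(\theta_f)^2\le 2N/r+2\le4N/r.$$

Two outputs with equal rounded values therefore have squared distance at most $2\sum_f\Delta_f^2\le4\lambda^2$. Applying this to the $M'$ distinct frames, we find that sets with equal rounded values are confusable.

*Its entropy.* An integer random variable $k$ with $\mathbb Ek^2=s^2$ has entropy at most $\log(1+8s)$. For $s\ge1$, this follows from the standard bound $\frac12\log(2\pi e(s^2+\frac1{12}))$. For $s\le1$, Jensen's inequality and Cauchy–Schwarz bound the entropy by

$$2\log\sum_j\sqrt{\Pr(k=j)}\le2\log(1+2s)\le\log(1+8s).$$

Rounding at most doubles an absolute value. By (13), the entropy at frequency $f$ is therefore at most

$$2\log\big(1+16\sqrt{Nv_f}\,|T(\theta_f)|\,d(\theta_f)^2\big).$$

Sum over frequencies and distinct frames, and average over $\omega$. The mean of $\sqrt{Nv_f}$ over $f$ is at most one. By concavity, there is an $\omega$ for which the total entropy $H$ satisfies

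$$\frac{H}{M'N}\le2\int\log(1+16|T|d^2)\,d\theta\le2\int\big(\log_+|T|+16d^2\big)\,d\theta\le\varphi_n(u)+\frac{64}r.$$

We compare the right side with $\varphi_L(t)$.

- By (5), $1/r\le\min(1,t/L)=O(\varphi_L(t)/t)$.
- If $L\ge\sqrt t$, then $n=(1-o(1))L$. By (4), $\varphi_n(u)\le(L/n)(u/t)^2\varphi_L(t)$.
- If $L<\sqrt t$, then $\varphi_n(u)\le2u$ and $\varphi_L(t)\ge2t-2L\log2$.

Thus $H\le(1+o(1))M'N\varphi_L(t)$. Two independent copies of a discrete variable with entropy $H$ coincide with probability at least $e^{-H}$. ∎

*Proof of Theorem 1(a) and Corollary 2:* Let $\mathcal F$ be the family on which the detector has sensitivity $\tau$. Put $\delta=\varepsilon/2$ and $\sigma=\tau\sqrt{2/\delta}$.

If $S,S'\in\mathcal F$ are confusable, one output $\hat S$ must satisfy (3) for both. Each of them then has at most $\delta K/2$ elements outside $\hat S$. All three sets have size $K$, so $|S\cap S'|\ge(1-\delta)K$.

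A uniform $K$-set contains $j$ specified cells with probability at most $(K/C)^j$. Hence the probability of being confusable is at most $2^{K+1}e^{-(1-\delta)\mathcal E}$. Lemma 2 now gives

$$(1+o(1))M'N\Phi_L(\sigma)\ge(1-\delta)\mathcal E-(K+1)\log2.$$

By (4), $\Phi_L(\sigma)\le(\log\sigma/\log\tau)^2\Phi_L(\tau)$. For large $R_\varepsilon$, it follows that $M'N\Phi_L(\tau)\ge(1-\varepsilon)\mathcal E$.

For the other bound, let $\hat S$ be the output on zero observations. A uniform $K$-set meets $\hat S$ in $K^2/C$ cells on average. By Markov's inequality, some $S\in\mathcal F$ has $|S\setminus\hat S|\ge(1-\varepsilon)K$.

If $N<(1-\varepsilon)KL$, every frame has a non-zero kernel vector supported on $S\setminus\hat S$. Large multiples of these vectors produce zero observations and violate (3). ∎

*Necessity in Corollary 4:* Take $\sigma=2\tau\sqrt K$, so that the active blocks have norm $2\tau\lambda$. Perfect recovery on $\mathcal F$ makes confusable sets equal, an event of probability at most $2e^{-\mathcal E}$. Since $\log K=o(\log\tau)$, (4) gives $\Phi_L(\sigma)=(1+o(1))\Phi_L(\tau)$. Lemma 2 completes the proof. ∎

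### C. Achievability of the Frame Length

Let $k,\ell\ge1$, $n\ge(k+1)\ell$ and $J=n+\ell-1$. Draw $g_1,\dots,g_k$ independently from $\mathcal{CN}(0,I_J)$, each conditioned on $\|g_q\|^2\le2J$. Define the $n\times k\ell$ matrix $U$ by

$$(Ux)(j)=\sum_{q=1}^k\sum_{i=0}^{\ell-1}g_q(j-i)x_q(i),\qquad\ell-1\le j<J.$$

**Lemma 3.** For all $u\ge0$,

$$\Pr\big(\sigma_{\min}(U)\le\sqrt n\,e^{-u}\big)\le\exp\big(9n-(n-(k+1)\ell)\,\varphi_\ell(u)\big).$$

*Proof:* Let $\mathcal B$ be the unit ball of $\mathbb C^{k\ell}$. On the stated event, there is an $x_0$ with $\|x_0\|=e^u+1$ and $\|Ux_0\|^2\le4n$.

Every column of $U$ has squared norm at most $2J\le4n$. So the mean of $\|Ux\|^2$ over $x_0+\mathcal B$ is at most $8n$. On this event, Jensen's inequality gives

$$\int_{\|x\|\ge e^u}e^{-\|Ux\|^2}dx\ge e^{-8n}\operatorname{vol}(\mathcal B).\tag{14}$$

We bound the expectation of the left side. Each conditioning event has probability at least $1/2$, so removing the conditioning costs a factor at most $2^k\le e^n$.

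Without conditioning, $Ux$ is a segment of a stationary Gaussian process with spectral density $W=\sum_q|X_q|^2$. Thus $\mathbb Ee^{-\|Ux\|^2}$ is the reciprocal of the $n\times n$ Toeplitz determinant with symbol $1+W$. By Szegő's inequality [20], this determinant is at least $e^{nI(x)}$, where

$$I(x)=\int\log(1+W)\,d\theta .$$

If $\|x\|\ge e^u$, then $\max W\ge\int W\,d\theta\ge e^{2u}$. Project the vector $(X_q)_q$ onto its direction at the maximizing frequency and apply Lemma 1(i). This gives

$$I(x)\ge\varphi_\ell(u).\tag{15}$$

Next, Jensen's inequality gives

$$e^{-(k+1)\ell I(x)}\le\int\prod_{j=0}^{\ell-1}\big(1+W(\theta+j/\ell)\big)^{-(k+1)}d\theta.$$

For fixed $\theta$, the map $x\mapsto(X_q(\theta+j/\ell))_{q,j}$ is $\sqrt\ell$ times a unitary map. Also,

$$\int_{\mathbb C^k}(1+\|z\|^2)^{-k-1}dz=\frac{\pi^k}{k!},\qquad\operatorname{vol}(\mathcal B)=\frac{\pi^{k\ell}}{(k\ell)!}.$$

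Therefore

$$\frac1{\operatorname{vol}(\mathcal B)}\int_{\mathbb C^{k\ell}}e^{-(k+1)\ell I(x)}dx\le\frac{(k\ell)!}{(k!)^\ell\,\ell^{k\ell}}\le1.\tag{16}$$

Split the exponent as $nI=(n-(k+1)\ell)I+(k+1)\ell I$. Apply (15) to the first part and (16) to the second. Markov's inequality and (14) give the lemma. ∎

*Proof of Theorem 1(b) and (c):* Put

$$t=\log\tau,\quad u=t-\log4,\quad P=\lceil L/t^{3/2}\rceil,\quad\ell=\lceil L/P\rceil.$$

As $\tau\to\infty$, uniformly in $L$,

$$P\ell\le(1+o(1))L,\qquad\varphi_\ell(u)\ge(1-o(1))P\,\Phi_L(\tau),\qquad\varphi_\ell(u)\to\infty.\tag{17}$$

For $P=1$, these follow from (4) and (5). For $P\ge2$, we have $t^{3/2}/2\le\ell\le t^{3/2}+1$ and $P\le2L/t^{3/2}$. Then $\varphi_\ell(u)=(1-o(1))t^2/\ell$, while $\Phi_L(\tau)\le t^2/L$, and (17) follows again.

Let $J=\lfloor N/P\rfloor$ and $n=J-\ell+1$. Draw sequences as in Lemma 3, independently for each cell and frame. Divide them by $\sqrt{2J}$ and use them as pulse trains in (8). For any set $D$ of $2K$ cells, with corresponding matrix $U$,

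$$\sigma_{\min}(A_D^{(m)})\ge\sigma_{\min}(U)/(2\sqrt n).$$

Call frame $m$ *bad for $D$* if $\sigma_{\min}(A_D^{(m)})<2/\tau$, and let $\pi_0$ be the probability of this event. We have $N/P-\ell\le n\le N/P$. For large $\tau$, the hypothesis on $N$ ensures $n\ge(2K+1)\ell$. Lemma 3 gives

$$-\log\pi_0\ge\frac{\varphi_\ell(u)}P\Big[\Big(1-\frac9{\varphi_\ell(u)}\Big)N-(2K+2)P\ell\Big].$$

Let $\nu=1$ in case (b) and $\nu=2$ in case (c). By (17) and the hypothesis on $N$, for large $R_\varepsilon$,

$$\pi_0^M\le e^{-(1+\varepsilon/2)\nu\mathcal E},\qquad\text{so}\qquad\binom C{\nu K}\pi_0^M\le e^{\nu K-\varepsilon\nu\mathcal E/2}<\varepsilon.\tag{18}$$

The detector returns any $K$-set $\hat S$ that supports channels $\hat x^{(m)}$ with $\|y^{(m)}-A^{(m)}\hat x^{(m)}\|\le\lambda$ for all $m$. The true set is one such choice.

For each pair $S,S'$, fix a $2K$-set containing $S\cup S'$. If some frame $m$ is not bad for the set assigned to $S,\hat S$, then

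$$\|x^{(m)}_{S\setminus\hat S}\|\le\|x^{(m)}-\hat x^{(m)}\|\le\tau\lambda.$$

In case (b), a union bound over $S'$ and (18) show that the expected fraction of sets $S$ without this guarantee is below $\varepsilon$. In case (c), (18) shows that, with positive probability, every $2K$-set has a frame that is not bad. In both cases a suitable realization exists. ∎

### D. Guarantee for the Polynomial Time Detector

Choose $R$ so that $h\ge12$. The parameter choices give

$$\tfrac12\min(L,h)\le\ell\le h,\qquad P\ell\le2L,\qquad B(2b+1)\le34K.$$

The signals occupy at most $3\ell\rho B(2b+1)P\le204KL\rho$ samples. By (5), they fit in a frame when $c$ is large enough.

For a fixed test and slot, Step 1 produces

$$Y(n)=\sum_iX_i\alpha_i^n+E(n).$$

The sum is over the active cells in the slot. The vector $X_i\in\mathbb C^P$ holds the responses of the phases of channel $i$ at that tone, and $E$ is the noise. Let $n_T=2\ell\rho M$ be the number of tests.

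*Noise.* The total energy of $E$ in one frame is at most $\lambda^2/\gamma^2$. Hence, in all but at most $n_T/8$ tests, every slot has $\|E\|\le\eta$. Call these tests *quiet*.

*Fading.* Take any $\ell$ of the $2\ell$ roots of unity. The product of the distances from one root to all the others is $2\ell$, and each distance is at most $2$. Each Lagrange polynomial for the chosen roots therefore has coefficient $\ell_1$ norm at most $2^{\ell-1}2^\ell/(2\ell)$.

Interpolating from the $\ell$ weakest tones shows that, in frame $m$, more than half of the tones have

$$\|X_q\|\ge4^{-h}\|x_q^{(m)}\|.\tag{19}$$

*Collisions.* Fix $S$, a cell $q$ and a test. With products over the active cells $i\ne q$ in the slot of $q$, define

$$Z=\prod_i\frac{2e}{|\alpha_q-\alpha_i|},\qquad f(z)=\prod_i\frac{z-\alpha_i}{\alpha_q-\alpha_i}.$$

Call $q$ *lucky* if $Z\le\Gamma$. In that case $\deg f\le b$ and $\|f\|_1\le\Gamma$.

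Since $|1-e^{2\pi\mathrm i\theta}|\ge4|\theta|$, the square root of one factor of $Z$ has mean at most $2\sqrt e<4$. Thus

$$\mathbb E\sqrt Z\le(1+3/B)^K\le e^{3h},$$

and $q$ is unlucky with probability at most $e^{-h}$.

The tests are independent. So $q$ is unlucky in at least $n_T/8$ of them with probability at most

$$2^{n_T}e^{-hn_T/8}\le e^{-hn_T/16}\le C^{-2}.$$

Take a union bound over $q$ and average over $S$. This gives an assignment for which, for all but a fraction $1/C$ of the sets $S$, every cell is unlucky in fewer than $n_T/8$ tests. This property does not involve the channels or the noise.

*Decisions.* Consider a quiet test in which $q$ is lucky.

If $q$ is inactive, the choice $a=f$ annihilates the signal. Then $V_q\le2\Gamma^2\eta^2$, and $q$ does not pass. So an inactive cell passes fewer than $n_T/4$ tests.

Suppose instead that $q$ is active and does not pass. The minimizer $a$ satisfies

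$$\|a\star Y\|\le\sqrt2\,\Gamma\eta,\qquad\|a\|_1\le\sqrt{2(b+1)}\,\Gamma.$$

Moreover,

$$\sum_{n=0}^bf_n\,\big(a\star(Y-E)\big)(n)=\sum_iX_i\,a(\alpha_i)f(\alpha_i)=X_q.$$

It follows that

$$\|X_q\|\le3\sqrt{b+1}\,\Gamma^2\eta\le12(16h+1)e^{16h}\lambda\le4^{-h}\tau\lambda.$$

By (19), an active cell with $\min_m\|x_q^{(m)}\|>\tau\lambda$ violates this inequality in more than $n_T/2$ tests. Fewer than $n_T/4$ tests are noisy or unlucky, so the cell passes more than $n_T/4$ tests. ∎

### E. Lower Bound for Convex and Greedy Algorithms

We adapt the quotient norm packing argument of [21], running it in many frequency bands at once.

*Proof of Theorem 3:* Let $r=\lceil L/4\rceil$ and $B=\max\{1,\lfloor r/(7\sqrt\kappa)\rfloor\}$. For $j=1,\dots,B$, let $p_j$ be the convolution of two moving averages of length $r$, modulated to frequency $j/B$.

The filters $p_j*p_{j'}$ have $4r-3\le L$ taps. The norm $\nu=\|p_j*p_j\|$ is independent of $j$, and $\nu\ge1/(2\sqrt r)$ by Cauchy–Schwarz.

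Suppose that $j$ and $j'$ are at circular distance $i\ge1$. At every frequency, one of the two responses has magnitude at most $(B/(ri))^2$. Also $\|p_j\|^2\le1/r$. Hence

$$\|p_j*p_{j'}\|\le\sqrt{2/r}\,\big(B/(ri)\big)^2.$$

If $B>1$, summing gives

$$\sum_{j'\ne j}\|p_j*p_{j'}\|\le10(B/r)^2\nu\le\frac{\nu}{4\kappa}.\tag{20}$$

If $B=1$, the sum is empty and the final bound still holds.

Define the seminorm

$$[x]=\min\{\|z\|_{2,1}:Az=Ax\}.$$

We have $[x]\le\|x\|_{2,1}$ always. By (9), $[x]\ge\|x\|_{2,1}/\kappa$ for $K$-block sparse $x$.

For vectors whose blocks have $2r-1$ taps, define $\|x\|_*=\max_j[p_j*x]$, where the filter acts on each block. Since convolutions commute, $Ax=0$ implies $A(p_j*x)=0$. So $\|\cdot\|_*$ is a norm on a quotient space of complex dimension at most $N$.

Let $k=\lfloor K/2\rfloor$. There is a family $\mathcal G$ of at least $(C/4k)^{k/2}$ sets of $k$ cells whose pairwise intersections have fewer than $k/2$ elements [3, Lemma 10.12]. For $(S_1,\dots,S_B)\in\mathcal G^B$, form the vector with blocks

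$$x_q=\sum_{j:\,q\in S_j}p_j.$$

By (20), each such vector has $\|x\|_*\le5k\nu/4$.

Suppose that two tuples differ at position $j$, and apply $p_j$ to the difference of their vectors. The contribution of position $j$ has between $k$ and $K$ non-zero blocks, each of norm $\nu$. By (20), the other positions contribute at most $k\nu/(2\kappa)$ in mixed norm. The two vectors are therefore at distance at least

$$\frac{k\nu}{\kappa}-\frac{k\nu}{2\kappa}=\frac{k\nu}{2\kappa}.$$

Comparing volumes gives $|\mathcal G|^B\le(1+5\kappa)^{2N}$. Finally, $B\ge L/(56\sqrt\kappa)$, $k\ge K/3$ and $C/4k\ge\sqrt{C/K}$. These bounds give (10). ∎

*Proof of Corollary 1:* Let the channels in frames $2,\dots,M$ tend to zero while keeping their support, and write $A=A^{(1)}$. By continuity, the non-strict inequalities below also hold when some blocks in $S$ vanish.

RNM minimizes $\sum_q\max_m\|A_q^{(m)}x_q^{(m)}\|$. Compare the true channels with a competitor that changes only the first frame. In the limit,

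$$\sum_q\|A_qx_q\|\le\sum_q\|A_qz_q\|\quad\text{whenever }Az=Ax.$$

The assumption on singular values then gives (9).

For the greedy algorithms, exact recovery makes every $A_S$ injective. Put $B_q=A_q$ for SCP. For SMP and SSMP, let $B_q$ be an orthonormal basis of the range of $A_q$. The highest ranked cell must be active, so in the limit

$$\max_{q\notin S}\|B_q^*y\|\le\max_{q\in S}\|B_q^*y\|\quad\text{for all }y\text{ in the range of }A_S.$$

Write $A_qx_q=B_q\tilde x_q$ and $A_qz_q=B_q\tilde z_q$. By injectivity, we can choose $y$ in the range of $A_S$ with $B_q^*y=\tilde x_q/\|\tilde x_q\|$ for $q\in S$, taking zero when $\tilde x_q=0$. If $Az=Ax$, then

$$\sum_q\|\tilde x_q\|=\langle Ax,y\rangle=\langle Az,y\rangle\le\sum_q\|\tilde z_q\|.$$

This again implies (9), and Theorem 3 applies. ∎
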